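# Void-Free Random Forests: Exact Depth Limits for Consistency and Benign Overfitting

Claude

*Autonomous unpublished manuscript*

**Abstract.** A centered random forest with as many leaves per tree as samples is inconsistent, because a test point often falls in an empty leaf. The void-free forest averages only the trees whose leaf is occupied. Arnould, Boyer and Scornet proved its consistency for noiseless data and left the noisy case open. We settle the problem by treating the forest as a qualified divide and conquer estimate. With $N$ samples in dimension $d\ge2$ and depth $k\to\infty$, the infinite void-free forest is consistent for all designs with a density if and only if $2^k=o(N(\log N)^{(d-1)/2})$. It is consistent for all designs if and only if $2^k=O(N)$. The regression function and the noise variance need only be bounded. We also determine the number of trees required, the exact learning rate of deep forests, and the depths at which overfitting is benign. That rate is logarithmic, but a kernel forest with uniform cuts makes both the training error and the test error polynomially small.

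**KEY WORDS:** Random Forest, Local Average Regression, Qualification, Universal Consistency, Benign Overfitting

## 1 Introduction

Random forests (Breiman, 2001) are usually built from very deep trees. Each tree fits the noise, and averaging is expected to remove it. This expectation can be wrong (Biau et al., 2008; Chetverikov et al., 2026), so it is natural to ask exactly how much depth a forest can tolerate.

The standard model for such questions is the centered forest (Breiman, 2004; Biau, 2012), whose trees halve a randomly chosen side of every cell, $k$ times over. With $N$ samples it is consistent when $k\to\infty$ and $2^k=o(N)$. Arnould et al. (2023) showed that empty leaves make it inconsistent once $2^k$ is of order $N$. They therefore introduced the *void-free* forest, which ignores a tree when its leaf is empty. Their Theorem 3.7 gives consistency at $k=\lfloor\log_2N\rfloor$ for a uniform design, a smooth target and **no noise**. Conditioning on an occupied leaf prevented them from bounding the variance, and their Figure 1 marks this case as open.

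More is known for the kernel random forest (KeRF) of Scornet (2016), which weights each tree by the number of samples in its leaf. At the same depth, for a uniform design and Gaussian noise, Arnould et al. (2023) obtained the rate $(\log N)^{-(d-5)/6}$ for $d>5$. Iakovidis and Arcozzi (2024) improved this to $(\log N)^{-(d-1)/2}$. Both bounds carry extra powers of $\log\log N$. The latter authors asked whether a further improvement is possible, in view of the lower bound $(\log N)^{-(d-1)}$ of Lin and Jeon (2006).

Empty neighborhoods also arise in distributed learning. Chang et al. (2016) averaged undersmoothed local estimates over data blocks, and found that blocks with no sample near the query limit the number of blocks. They proposed a *qualification* step that discards those blocks, and analyzed the result as a single local average with new weights. A related form of abstention appears in Predd et al. (2006). The void-free forest is this procedure with trees in place of blocks. The difficulty is that blocks are independent, whereas all trees use the same data. We show that, under a design density, the leaves through a point nevertheless act like $k^{(d-1)/2}$ independent blocks. The geometric input is the overlap formula that Klusowski (2021) used for the ordinary centered forest.

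Our first aim is to characterize consistency. We give necessary and sufficient conditions on the depth and the number of trees, both for designs with a density and for arbitrary designs. The two thresholds differ. The depth $\lfloor\log_2N\rfloor$ of the open problem satisfies both, so the answer is positive without any assumption on the design or any smoothness.

Our second aim is to quantify overfitting. We find the exact orders of the test error and the training error of deep void-free forests. The same argument shows that $(\log N)^{-(d-1)/2}$ is the exact rate of the centered KeRF, which answers the question of Iakovidis and Arcozzi. Finally, we show that uniform cuts allow the KeRF to overfit benignly at a polynomial rate.

Section 2 treats consistency and Section 3 treats rates. Section 4 contains the proofs, and Section 5 concludes.

## 2 Void-Free Random Forests

### 2.1 Centered Trees

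Let $d\ge2$ be fixed and $\mathcal X=[0,1)^d$. The samples $(X_i,Y_i)$, $i=1,\dots,N$, are drawn independently from a distribution $\rho$ on $\mathcal X\times\mathbb R$, with $N\ge 2$. Write $\mu$ for the law of $X$, $\lambda$ for Lebesgue measure and $f_\rho(x)=\mathbf E\{Y|X=x\}$. An estimate $\hat f$ is *consistent* if
$$\mathcal E(\hat f)=\mathbf E\{(\hat f(X)-f_\rho(X))^2\}\to0,$$
where the expectation covers the data, the trees and an independent test point $X\sim\mu$.

Let $\mathcal P$ be the class of all $\rho$ such that $|f_\rho|\le M$ and $\operatorname{Var}(Y|X)\le\sigma^2$ for some finite $M,\sigma$. It contains every distribution with bounded output. Let $\mathcal P_{ac}\subset\mathcal P$ be the subclass in which $\mu$ has a density.

A centered tree of depth $k\ge1$ starts from $\mathcal X$. In each of $k$ rounds, every cell independently picks a uniformly random coordinate and is halved along it. A *shape* is a vector $\kappa$ of $d$ nonnegative integers with sum $k$. Let $A_\kappa(x)$ be the half-open dyadic box with sides $2^{-\kappa_1},\dots,2^{-\kappa_d}$ that contains $x$. The leaf containing $x$ equals $A_\kappa(x)$ with probability
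$$p_\kappa=\frac{k!}{\kappa_1!\cdots\kappa_d!}\,d^{-k}.$$
Two quantities govern our results:
$$\tau=N2^{-k},\qquad L=k^{(d-1)/2}.$$
The first is the average number of samples per leaf. The second is the order of the number of likely shapes.

### 2.2 Qualification of Trees

> **Algorithm 1: Void-free forest**
>
> **Initialization:** The data, a depth $k$, a number of trees $m$ and a query $x$.
>
> **Division:** Draw $m$ independent centered trees of depth $k$.
>
> **Qualification:** Call a tree active if its leaf at $x$ contains some $X_i$. Let $m_0$ be the number of active trees.
>
> **Local processing:** For each active tree, average the outputs in its leaf at $x$.
>
> **Synthesization:** Return the mean $\hat f_m(x)$ of these $m_0$ values, or $0$ if $m_0=0$.

Let $n_\kappa$ be the number of inputs in $A_\kappa(x)$ and $\bar Y_\kappa$ the mean of their outputs. With the convention $0/0=0$, the infinite void-free forest and the infinite centered KeRF are
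$$\hat f_\infty(x)=\frac{\sum_\kappa p_\kappa I_{\{n_\kappa>0\}}\bar Y_\kappa}{\sum_\kappa p_\kappa I_{\{n_\kappa>0\}}},\qquad
\tilde f(x)=\frac{\sum_\kappa p_\kappa n_\kappa\bar Y_\kappa}{\sum_\kappa p_\kappa n_\kappa}.\tag{2.1}$$
Below, $k=k_N$ and $m=m_N\in\{1,2,\dots,\infty\}$ are deterministic sequences.

### 2.3 Designs with a Density

**Theorem 1.** *The forest $\hat f_m$ is consistent for every $\rho\in\mathcal P_{ac}$ if and only if*
$$k\to\infty\qquad\text{and}\qquad \tau\min\{m,L\}\to\infty.$$

For $m=\infty$ the second condition reads $2^k=o(N(\log N)^{(d-1)/2})$. Thus the forest can be consistent while the fraction of empty leaves tends to one. The product $\tau\min\{m,L\}$ is an effective sample size: the forest sees about $\min\{m,L\}$ distinct leaves, each holding about $\tau$ samples on average.

At $k=\lfloor\log_2N\rfloor$, any $m\to\infty$ suffices. By comparison, Lemma 3.6 of Arnould et al. (2023) uses $m\gg N^{\log_2d}$ trees to ensure that one of them is active.

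### 2.4 Arbitrary Designs

**Theorem 2.** *The forest $\hat f_m$ is consistent for every $\rho\in\mathcal P$ if and only if*
$$k\to\infty,\qquad m\tau\to\infty\qquad\text{and}\qquad 2^k=O(N).$$

Qualification therefore changes the classical condition $2^k=o(N)$ into exactly $2^k=O(N)$. Two mechanisms operate at this boundary. On the singular part of $\mu$, individual leaves contain many samples. On the absolutely continuous part, leaves of different shapes contain different samples. Beyond the boundary, a design built from a lattice defeats both mechanisms, and the whole forest reduces to one histogram.

The boundedness of $f_\rho$ cannot be replaced by square integrability, at any depth.

**Proposition 1.** *For every sequence $k_N$ there is a noiseless distribution with $\mathbf EY^2<\infty$ for which $\hat f_\infty$ is inconsistent.*

## 3 Learning Rates and Overfitting

Fix $0<a\le1\le b$, $0<r\le1$ and $c_0,M,\sigma>0$. Let $\mathcal P_r$ consist of the distributions whose design density takes values in $[a,b]$ on $\mathcal X$ and which satisfy
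$$|f_\rho|\le M,\qquad |f_\rho(x)-f_\rho(x')|\le c_0\|x-x'\|^r,\qquad \operatorname{Var}(Y|X)\le\sigma^2.$$
The symbol $\asymp$ denotes two-sided bounds whose constants depend only on $d$ and these parameters.

### 3.1 Exact Learning Rate

**Theorem 3.** *For all $k\ge\lfloor\log_2N\rfloor$ and $1\le m\le\infty$,*
$$\sup_{\rho\in\mathcal P_r}\mathcal E(\hat f_m)\asymp\min\Big\{1,\frac1{\tau\min\{m,L\}}\Big\},\qquad
\sup_{\rho\in\mathcal P_r}\mathcal E(\tilde f)\asymp\min\Big\{1,\frac1{\tau L}\Big\}.$$
*The lower bounds hold for the single distribution $\rho^*$ in which $X$ is uniform and, independently, $Y=M\pm\sigma$ with equal probabilities.*

At $k=\lfloor\log_2N\rfloor$, both infinite forests have rate exactly $(\log N)^{-(d-1)/2}$. For the KeRF this removes the $\log\log N$ factors and the Gaussian assumption of earlier work. It also shows that the exponent $d-1$ of Lin and Jeon (2006) is not attained. The void-free forest reaches this rate exactly when $m$ is at least of order $(\log N)^{(d-1)/2}$.

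### 3.2 Benign Overfitting

The training error is $\mathcal T(\hat f)=\mathbf E\{N^{-1}\sum_i(\hat f(X_i)-Y_i)^2\}$.

**Theorem 4.** *We have $\mathcal T(\hat f_m)\to0$ for every $\rho\in\mathcal P_{ac}$ if and only if $\tau\to0$. Moreover, if $k\ge\lfloor\log_2N\rfloor$ and $\tau\min\{m,L\}\ge1$, then $\sup_{\rho\in\mathcal P_r}\mathcal T(\hat f_m)\asymp\tau^2$.*

By Theorems 1 and 4, both errors of $\hat f_\infty$ vanish throughout $\mathcal P_{ac}$ exactly when
$$N\ll2^k\ll N(\log N)^{(d-1)/2}.$$
In this window, the worst-case errors over $\mathcal P_r$ satisfy $\mathcal E\sqrt{\mathcal T}\asymp(\log N)^{-(d-1)/2}$. By Theorem 2, every depth sequence in the window fails for some singular design.

### 3.3 Polynomial Rates with Uniform Cuts

All leaves of a centered tree have the same volume. A *uniform tree* instead places each cut uniformly on the chosen side. Let $H^u(x,z)$ be the probability that $x$ and $z$ share a leaf of a uniform tree of depth $k$. The corresponding KeRF is
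$$\tilde f^u(x)=\frac{\sum_iH^u(x,X_i)Y_i}{\sum_iH^u(x,X_i)}.$$

**Theorem 5.** *Let $k=\lfloor\gamma\ln N\rfloor$ with $1/\ln(3/2)<\gamma<3$. There are $\alpha,C>0$, independent of $N$, such that*
$$\sup_{\rho\in\mathcal P_r}\{\mathcal E(\tilde f^u)+\mathcal T(\tilde f^u)\}\le CN^{-\alpha}.$$

The range is nonempty, since $1/\ln(3/2)\approx2.47$. At a training point, that point's own label dominates the prediction. At a test point most leaves are empty and are ignored, and rare large leaves do the averaging. The effect resembles that of the singular kernels of Belkin et al. (2019). Our exponent $\alpha$ is small, and we do not claim that it is optimal.

## 4 Proofs

Constants $c,C>0$ may change from line to line. They never depend on $N$, $k$, $m$ or $x$. We write $\mathbf E_\Theta$ and $\mathbf P_\Theta$ for expectation and probability over the trees alone.

### 4.1 Preliminaries

Fix a query $x$ and abbreviate $A_\kappa=A_\kappa(x)$. Put $\varphi(n)=I_{\{n>0\}}$ for the void-free forest and $\varphi(n)=n$ for the KeRF. Both estimates in (2.1) are local averages $\sum_iW_iY_i$, where
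$$W_i=\frac{U_i}S,\qquad U_i=\sum_\kappa p_\kappa\frac{\varphi(n_\kappa)}{n_\kappa}I_{\{X_i\in A_\kappa\}},\qquad S=\sum_iU_i=\sum_\kappa p_\kappa\varphi(n_\kappa).$$
In both cases $U_i\le H(x,X_i)$, where $H(x,z)=\sum_\kappa p_\kappa I_{\{z\in A_\kappa\}}$.

The finite forest is also a local average. Its weights $W_i^{(m)}$ are nonnegative, and they either sum to one or all vanish. With $W_i^{(\infty)}=W_i$, define
$$V_m=\sum_i(W_i^{(m)})^2+I_{\{\text{all weights vanish}\}},\qquad B_m(f)=\sum_iW_i^{(m)}|f(X_i)-f(x)|.$$
Then $V_m\le1$ and $B_m(f)\le2\|f\|_\infty$. Taking $x=X$ and conditioning on the inputs and the trees gives
$$\mathcal E\le(\sigma^2+M^2)\,\mathbf EV_m+2M\,\mathbf EB_m(f_\rho).\tag{4.1}$$
Under $\rho^*$, the same conditioning gives
$$\mathcal E\ge\min\{\sigma^2,M^2\}\,\mathbf EV_m.\tag{4.2}$$
If $n^+$ samples have positive weight, the Cauchy–Schwarz and Jensen inequalities give
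$$\mathbf EV_m\ge\mathbf E\frac1{1+n^+}\ge\frac1{1+\mathbf En^+}.\tag{4.3}$$
We also use the standard bound $\mathbf E\{1/\max(1,n)\}\le2/\mathbf En$ for a binomial variable $n$ (see Györfi et al., 2002, Lemma 4.1).

**Lemma 1.** *For the void-free forest, put $Q=\sum_\kappa p_\kappa/\max(1,n_\kappa)$. Then $1-S\le Q$, and for $1\le m\le\infty$,*
$$\mathbf E_\Theta B_m(f)\le B_\infty(f),\qquad V_\infty\le\mathbf E_\Theta V_m\le2Q.$$
*If $S>0$, then also $\mathbf E_\Theta V_m\le V_\infty+2/(mS)$.*

*Proof.* The empty leaves contribute $1-S$ to $Q$. The case $S=0$ is immediate, so let $S>0$.

Let $w$ be the weight vector of one tree, conditioned on the tree being active. Its mean is $W=(W_i)$, and
$$V_\infty=\|W\|^2\le v:=\mathbf E_\Theta\|w\|^2=\frac{Q-(1-S)}S\le1.$$
For finite $m$, the count $m_0$ is binomial with parameters $m$ and $S$. Given $m_0\ge1$, the weight vector of the forest is the mean of $m_0$ independent copies of $w$. Hence $B_m(f)$ has conditional mean $B_\infty(f)$, and $V_m$ has conditional mean $V_\infty+(v-V_\infty)/m_0$. Given $m_0=0$, we have $B_m(f)=0$ and $V_m=1$. This proves every claim except the bound $2Q$.

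It also shows that $\mathbf E_\Theta V_m\le(1-S)+v$, which is at most $2Q$ if $S\ge1/2$. If $S<1/2$, then $2Q>1\ge V_m$. $\square$

Let $\bar\kappa=(k/d,\dots,k/d)$, and let $\mathcal K(R)$ be the set of shapes with $\|\kappa-\bar\kappa\|\le R$.

**Lemma 2.** *There is a number $p_*$, depending only on $k$ and $d$, such that*
$$p_*e^{-2d\|\kappa-\bar\kappa\|^2/k}\le p_\kappa\le p_*e^{-\|\kappa-\bar\kappa\|^2/(4k)}.\tag{4.4}$$
*Moreover, $|\mathcal K(R)|\le(3R)^{d-1}$ for $R\ge1$, and $|\mathcal K(R)|\ge(R/d)^{d-1}$ for $d\le R\le k/d$. Finally, $\max_\kappa p_\kappa\le C/L$.*

*Proof.* Let $\ell(t)=\ln\Gamma(t+1)$, $t_0=k/d$ and $h(t)=\ell(t)-\ell(t_0)-\ell'(t_0)(t-t_0)$. The linear terms cancel when summed over the coordinates of a shape. Thus $p_\kappa=p_*\exp\{-\sum_jh(\kappa_j)\}$ with $p_*=k!\,d^{-k}e^{-d\ell(t_0)}$.

For $t\ge0$, the derivative $\ell''(t)=\sum_{i\ge1}(t+i)^{-2}$ lies between $1/(t+1)$ and $2/(t+1)$. Hence $h(t)\ge(t-t_0)^2/(4k)$ on $[0,k]$, and $h(t)\le d(t-t_0)^2/k$ for $t\ge t_0$. For $0\le t<t_0$, the ratio $(u-t)/(u+1)$ increases in $u$, so
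$$h(t)\le\int_t^{t_0}\frac{2(u-t)}{u+1}\,du\le\frac{2d(t-t_0)^2}k.$$
This proves (4.4).

A shape is determined by its first $d-1$ coordinates, which gives the upper count. If $d\le R\le k/d$, choosing each of these coordinates within $R/d$ of $t_0$ produces a shape in $\mathcal K(R)$. This gives the lower count.

For $k\ge d^2$ we obtain $1\ge p_*e^{-2d}|\mathcal K(\sqrt k)|\ge cp_*L$, which proves the last claim. For $k<d^2$ that claim is trivial. $\square$

The next lemma replaces the independence of data blocks.

**Lemma 3.** *Fix $x$ and a Borel set $G$ such that $\nu=\mu(\cdot\cap G)\le b\lambda$. Let $n_\kappa^G$ count the inputs in $A_\kappa\cap G$. Then*
$$\frac{N\nu(A_\kappa)}{1+b\tau}\le\mathbf E\varphi(n_\kappa^G)\le b\tau.$$
*For any numbers $\beta_\kappa\ge0$,*
$$\operatorname{Var}\Big(\sum_\kappa\beta_\kappa\varphi(n_\kappa^G)\Big)\le N\int\Big(\sum_\kappa\beta_\kappa I_{A_\kappa}\Big)^2d\nu\le Cb\tau\,\Big(\max_\kappa\beta_\kappa\Big)\sum_\kappa\beta_\kappa.$$
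*In particular, for $\beta_\kappa=p_\kappa$ both the variance and $N\int H(x,z)^2\nu(dz)$ are at most $Cb\tau/L$.*

*Proof.* The first claim follows from $Nq/(1+Nq)\le1-(1-q)^N\le Nq$ with $q=\nu(A_\kappa)\le b2^{-k}$.

Let $T=\sum_\kappa\beta_\kappa\varphi(n_\kappa^G)$, and let $T_i$ be the same sum with $X_i$ deleted. Then
$$0\le T-T_i\le\sum_\kappa\beta_\kappa I_{\{X_i\in A_\kappa\cap G\}}.$$
The Efron–Stein inequality states that $\operatorname{Var}T\le\sum_i\mathbf E(T-T_i)^2$ whenever $T_i$ does not depend on $X_i$ (Boucheron et al., 2013, Theorem 3.1). This gives the first variance bound.

Dyadic intervals through a point are nested. Therefore, as in Klusowski (2021),
$$\lambda(A_\kappa\cap A_{\kappa'})=\prod_j2^{-\max(\kappa_j,\kappa_j')}=2^{-k-\|\kappa-\kappa'\|_1/2}.$$
The sum of these volumes over $\kappa'$ is at most $C2^{-k}$. Expanding the square gives the second bound, and Lemma 2 gives the special case. $\square$

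To handle general designs, put
$$g_\kappa(x)=2^k\mu(A_\kappa(x)),\qquad \Delta_\kappa f(x)=\frac1{\mu(A_\kappa(x))}\int_{A_\kappa(x)}|f(z)-f(x)|\,\mu(dz).$$

**Lemma 4.** *Let $X\sim\mu$ and $K\sim(p_\kappa)$ be independent, and let $k\to\infty$.*

*(a) $\mathbf E\Delta_Kf(X)\to0$ for every bounded measurable $f$.*

*(b) $\mathbf P\{g_K(X)\le t\}\le t$ for every $t>0$. If $\lambda(Z)=0$, then $\mathbf P\{X\in Z,\ g_K(X)\le t\}\to0$.*

*(c) If $\mu$ has a density, then $\sup_k\mathbf P\{g_K(X)>t\}\to0$ as $t\to\infty$.*

*Proof.* Each $K_j$ is binomial with parameters $k$ and $1/d$, so the diameter of $A_K(X)$ tends to zero in probability.

(a) Draw $X'$ from $\mu$ conditioned on $A_K(X)$. Then $X'\sim\mu$ and $\mathbf E\Delta_Kf(X)=\mathbf E|f(X')-f(X)|$. This tends to zero for Lipschitz $f$, and such functions are dense in $L^1(\mu)$.

(b) Each shape has $2^k$ cells, which gives the first bound. For the second, take a compact $F\subset Z$ with $\mu(Z\setminus F)\le\varepsilon$, and let $F^\delta$ be its closed $\delta$-neighborhood. Consider a shape whose cells have diameter at most $\delta$. The cells that meet $F$ and have $g_\kappa\le t$ carry total mass at most $t\lambda(F^\delta)$. So the upper limit of the probability is at most $\varepsilon+t\lambda(F^\delta)$. Let $\delta\to0$ and then $\varepsilon\to0$.

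(c) For each shape, $\lambda\{g_\kappa>t\}\le1/t$. Absolute continuity gives the claim. $\square$

### 4.2 Proof of Theorems 1 and 2: Sufficiency

Under either set of conditions, $k$, $m\tau$ and $\tau L$ all tend to infinity. By passing to subsequences we may assume $\tau\to\tau_\infty\in[0,\infty]$. The value $\tau_\infty=0$ occurs only in Theorem 1, where $\mu$ has a density.

By (4.1) and Lemma 1, it suffices to prove that $\mathbf EV_m\to0$ and that $\mathbf EB_\infty(f)\to0$ for every bounded measurable $f$. Given which inputs fall in $A_\kappa$, each of them has law $\mu$ conditioned on $A_\kappa$. Hence, for $\mu$-almost every $x$,
$$\mathbf E\{SB_\infty(f)\}=\sum_\kappa p_\kappa\mathbf P\{n_\kappa>0\}\Delta_\kappa f(x)\le\sum_\kappa p_\kappa\min\{1,\tau g_\kappa(x)\}\Delta_\kappa f(x).\tag{4.5}$$

If $\tau_\infty=\infty$, put $Z=\mathcal X$. Otherwise let $Z$ be a Lebesgue-null Borel set outside which $\mu$ has a density $g$. Take $Z=\varnothing$ in that case if $\mu$ itself has a density.

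*Step 1: queries in $Z$.* By Lemma 4(b), $\tau g_K(X)\to\infty$ in probability on the event $\{X\in Z\}$. Given $X$ and $K$, the count $n_K$ is binomial with this mean. Therefore
$$\mathbf E\{QI_{\{X\in Z\}}\}\le\mathbf E\Big\{\min\Big(1,\frac2{\tau g_K(X)}\Big)I_{\{X\in Z\}}\Big\}\to0.$$
Lemma 1 gives $\mathbf E\{V_mI_{\{X\in Z\}}\}\to0$. It also gives $B_\infty(f)\le SB_\infty(f)+2\|f\|_\infty Q$. So (4.5) and Lemma 4(a) yield $\mathbf E\{B_\infty(f)I_{\{X\in Z\}}\}\to0$.

This finishes the case $\tau_\infty=\infty$. From now on, $\tau$ is bounded.

*Step 2: the fraction of active trees outside $Z$.* Fix $b,\varepsilon>0$, on which the constants below may depend. Put
$$G=\{x\notin Z:g(x)\le b\},\qquad\nu=\mu(\cdot\cap G),\qquad u(x)=\sum_\kappa p_\kappa2^k\nu(A_\kappa(x)).$$
By Jensen's inequality and by counting cells,
$$\int\frac{d\nu}u\le\sum_\kappa p_\kappa\int\frac{\nu(dx)}{2^k\nu(A_\kappa(x))}\le1.$$
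Thus $G_N=\{x\in G:u(x)\ge\varepsilon\}$ satisfies $\mu(G\setminus G_N)\le\varepsilon$.

Let $x\in G_N$. We have $S\ge\sum_\kappa p_\kappa\varphi(n^G_\kappa)$. By Lemma 3, this sum has variance at most $C\tau/L$. Its mean is at least $\varepsilon\tau/(1+b\tau)\ge2c_1\tau$ for a constant $c_1>0$. Chebyshev's inequality gives $\mathbf P\{S<c_1\tau\}\le C/(\tau L)$.

Hence the event $\Omega_N=\{X\in G_N,\ S\ge c_1\tau\}$ satisfies
$$\limsup_N\mathbf P(\{X\notin Z\}\setminus\Omega_N)\le\varepsilon+\mu\{x\notin Z:g(x)>b\}.$$
The right side can be made arbitrarily small. Since $V_m$ and $B_\infty(f)$ are bounded, it remains to show that their expectations on $\Omega_N$ vanish.

*Step 3: the bias on $\Omega_N$.* By (4.5),
$$\mathbf E\{B_\infty(f)I_{\Omega_N}\}\le\frac1{c_1\tau}\sum_\kappa p_\kappa\int\min\{1,\tau g_\kappa\}\,\Delta_\kappa f\,d\nu.\tag{4.6}$$
If $\tau_\infty>0$, this tends to zero by Lemma 4(a).

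If $\tau_\infty=0$, then $\mu$ has a density. Since $g_\kappa$ is constant on the cells of shape $\kappa$,
$$\int_{\{g_\kappa>t\}}g_\kappa\,d\nu\le b\int_{\{g_\kappa>t\}}g_\kappa\,d\lambda=b\,\mu\{g_\kappa>t\}.$$
The right side of (4.6) is therefore at most
$$c_1^{-1}\big(t\,\mathbf E\Delta_Kf(X)+2b\|f\|_\infty\mathbf P\{g_K(X)>t\}\big).$$
Let $N\to\infty$ and then $t\to\infty$, using Lemma 4(a) and (c).

*Step 4: the variance on $\Omega_N$.* On $\Omega_N$ the query lies in $G$, so the inputs outside $G$ have total weight $B_\infty(I_G)$. By Lemma 1,
$$\mathbf E_\Theta V_m\le B_\infty(I_G)+\frac1{(c_1\tau)^2}\sum_{i:X_i\in G}H(X,X_i)^2+\frac2{c_1m\tau}\qquad\text{on }\Omega_N.$$
The expectation of the first term on $\Omega_N$ vanishes by Step 3 with $f=I_G$. The second term has expectation at most $C/(\tau L)$ by Lemma 3. The third tends to zero. $\square$

### 4.3 Proof of Theorems 1 and 2: Necessity

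Suppose $k\le k_0$ along a subsequence. Let $X$ be uniform and let $Y$ be binary digit number $k_0+1$ of its first coordinate. The prediction depends on the query only through the first $k_0$ digits of each coordinate. Hence $\mathcal E\ge1/4$ along the subsequence, and $k\to\infty$ is necessary.

For finite $m$, we have $\mathbf En^+\le m\tau$ under $\rho^*$. So (4.2) and (4.3) show that $m\tau\to\infty$ is necessary.

If $k\to\infty$ and $\tau L$ is bounded along a subsequence, then $\tau\to0$ along it. Theorem 3, proved independently in Section 4.5, then gives inconsistency under $\rho^*$. This completes the proof of Theorem 1.

For Theorem 2, it remains to construct a bad design when $\tau\to0$ along a subsequence. We use the lattices underlying the cubature rule of Frolov (1976). Embed the ring of integers of a totally real number field of degree $d$ in $\mathbb R^d$ through its $d$ real embeddings. The image $\Lambda$ is a lattice of full rank. For nonzero $v\in\Lambda$, the product $v_1\cdots v_d$ is a nonzero integer, being an algebraic norm.

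Put $\Lambda_k=2^{1-k/d}\Lambda$. Distinct $x,z\in\Lambda_k$ satisfy
$$\prod_j|x_j-z_j|>2^{-k}.\tag{4.7}$$
Points satisfying (4.7) cannot share a leaf of depth $k$. Also, any fixed open cube contains at least a positive constant times $2^k$ points of $\Lambda_k$ when $k$ is large.

We build nested families $\mathcal Q_l$, each consisting of $q_l$ disjoint closed cubes with nonempty interior. Start from $\mathcal Q_0=\{[1/4,3/4]^d\}$. Given $\mathcal Q_{l-1}$, choose $N_l>q_{l-1}$ in the subsequence so large that, for $k=k_{N_l}$, the interior of every cube contains at least $N_l$ points of $\Lambda_k$. This is possible because $2^k/N\to\infty$ along the subsequence. Keep $\lceil N_l/q_{l-1}\rceil$ of these points in each cube.

Let $\mathcal Q_l$ consist of small cubes with the kept points as lower corners. Take them so small that:

- each lies in its parent and in one half-open dyadic cube of side $2^{-k}$;
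- any two points from different cubes satisfy (4.7).

Then $N_l\le q_l\le2N_l$. Let $\mu$ be the law of the limit point obtained by repeatedly choosing a uniformly random child cube. It gives mass $1/q_l$ to each cube of $\mathcal Q_l$. Let $Y$ be uniform on $\{0,2\}$ and independent of $X$, so that $f_\rho=1$.

At $N=N_l$, every possible leaf at $X$ contains the cube of $X$ in $\mathcal Q_l$ and meets no other cube of $\mathcal Q_l$. That cube contains exactly one input with probability
$$\frac{N_l}{q_l}\Big(1-\frac1{q_l}\Big)^{N_l-1}\ge\frac1{2e}.$$
On this event every tree returns the same single label, whose squared error is $1$. Hence $\mathcal E(\hat f_m)\ge1/(2e)$ at every $N_l$, whatever $m$ is. $\square$

### 4.4 Proof of Proposition 1

By the first example in Section 4.3, we may assume $k_N\to\infty$. Choose an increasing sequence $N_l\ge2^l(l^2+1)$ such that $k=k_{N_l}>d(l+l^2)$. For $1\le j\le l^2$, define
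$$z_l=2^{-l}(1,\dots,1),\qquad\kappa^j=\big(l+j,\dots,l+j,\ k-(d-1)(l+j)\big),\qquad x_{l,j}=z_l+\big(2^{-\kappa_i^j-1}\big)_{i\le d}.$$
Give mass $1/N_l$ to each of these $l^2+1$ points, and put any remaining mass at the origin. Let $Y=\sqrt{N_l}/l$ at $z_l$ and $Y=0$ elsewhere. Then $\mathbf EY^2=\sum_ll^{-2}<\infty$.

Two points can share a leaf of depth $k$ exactly when the lengths of their common binary prefixes, summed over the coordinates, reach $k$. For $x_{l,j}$ this sum equals:

- $k$, when it is compared with $z_l$;
- $\sum_i\min(\kappa_i^j,\kappa_i^{j'})<k$, when it is compared with $x_{l,j'}$ for $j'\ne j$, because $\kappa^j$ and $\kappa^{j'}$ differ in every coordinate;
- less than $dl<k$, when it is compared with any other atom.

At $N=N_l$, the probability that $z_l$ is sampled and $x_{l,j}$ is not is at least $(1-2/N_l)^{N_l-1}\ge c$. On that event $\hat f_\infty(x_{l,j})=\sqrt{N_l}/l$. Summing over $j$ gives
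$$\mathcal E(\hat f_\infty)\ge l^2\cdot\frac1{N_l}\cdot c\cdot\frac{N_l}{l^2}=c.\qquad\square$$

### 4.5 Proof of Theorem 3

Here $\tau<2$. The estimates below hold at every fixed $x$, and those for $m=\infty$ hold for both choices of $\varphi$.

*Upper bound.* Lemma 3 with $G=\mathcal X$ gives $\mathbf ES\ge a\tau/(1+2b)=:2c_1\tau$ and $\operatorname{Var}S\le C\tau/L$. Thus $\mathbf P\{S<c_1\tau\}\le C/(\tau L)$, and
$$\mathbf EV_\infty\le\mathbf P\{S<c_1\tau\}+\frac N{(c_1\tau)^2}\int H(x,z)^2\mu(dz)\le\frac C{\tau L}.$$
For the finite void-free forest, Lemma 1 then yields $\mathbf EV_m\le C/(\tau L)+2/(c_1m\tau)$.

For the bias, we have $SB_\infty(f_\rho)\le c_0\sum_\kappa p_\kappa\varphi(n_\kappa)\operatorname{diam}(A_\kappa)^r$ and $\operatorname{diam}(A_\kappa)^r\le\sum_j2^{-r\kappa_j}$. Since $\mathbf E\varphi(n_\kappa)\le b\tau$,
$$\mathbf EB_\infty(f_\rho)\le2M\,\mathbf P\{S<c_1\tau\}+\frac{bc_0d}{c_1}\Big(1-\frac{1-2^{-r}}d\Big)^k\le\frac C{\tau L}.$$
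The upper bounds follow from Lemma 1, (4.1) and the trivial bound $\mathcal E\le C$.

*Lower bound.* Take $\rho=\rho^*$. By (4.3) and Lemma 1, $\mathbf EV_m\ge\max\{(1+m\tau)^{-1},\mathbf EV_\infty\}$. Put
$$R=\max\{d,\sqrt k,\tau^{-1/(d-1)}\},\qquad J=\tau R^{d-1}.$$
Then $1\le J\le C\max\{1,\tau L\}$. By (4.2), it suffices to prove $\mathbf EV_\infty\ge c/J$.

If $R>k/d$, there are at most $(k+1)^{d-1}\le(2dR)^{d-1}$ shapes. Then $\mathbf En^+\le CJ$, and (4.3) gives the claim.

Now let $R\le k/d$. We show that, with probability bounded below, $O(J)$ samples carry half of the weight.

Put $T=\sum_{\kappa\in\mathcal K(R)}\varphi(n_\kappa)$. Lemmas 2 and 3 give $\mathbf ET\ge cJ$ and $\operatorname{Var}T\le CJ\le CJ^2$. By the Paley–Zygmund inequality, there are constants $c_2,c_3>0$ with
$$\mathbf P\{T\ge c_2J\}\ge3c_3.$$
By (4.4), every shape in $\mathcal K(R)$ has probability at least $t=p_*e^{-2dR^2/k}$. On the event above, these shapes contribute at least $c_2tJ$ to $S$.

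For $\eta\ge4\sqrt d$, let $S_{\rm out}$ be the contribution to $S$ of the shapes outside $\mathcal K(\eta R)$. Summing over the first $d-1$ coordinates shows that $\sum_\kappa e^{-\|\kappa-\bar\kappa\|^2/(8k)}\le CL\le CR^{d-1}$. Using (4.4) and $R^2\ge k$, we get
$$\mathbf ES_{\rm out}\le\tau p_*e^{-\eta^2R^2/(8k)}\sum_\kappa e^{-\|\kappa-\bar\kappa\|^2/(8k)}\le CtJ\,e^{2d-\eta^2/8},$$
with $C$ independent of $\eta$. Fix $\eta$ so large that Markov's inequality gives $\mathbf P\{S_{\rm out}>c_2tJ\}\le c_3$.

Let $n'$ count the inputs in $\bigcup_{\kappa\in\mathcal K(\eta R)}A_\kappa$. Its mean is at most $(3\eta)^{d-1}J$. Hence $\mathbf P\{n'>C_1J\}\le c_3$ for a constant $C_1$.

With probability at least $c_3$, we therefore have $T\ge c_2J$, $S_{\rm out}\le c_2tJ$ and $n'\le C_1J$ together. Those $n'$ inputs then carry at least half of the weight. So $V_\infty\ge1/(4n')\ge1/(4C_1J)$. $\square$

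### 4.6 Proof of Theorem 4

By symmetry, $\mathcal T=\mathbf E(\hat f_m(X_1)-Y_1)^2$. At the query $X_1$ all trees are active, and the residual equals $\sum_{i\ge2}W_i^{(m)}(Y_i-Y_1)$. Let $\omega=\sum_{i\ge2}W_i^{(m)}$, and condition on the inputs and the trees. The variance contributed by $Y_1$ gives a lower bound, and Minkowski's inequality gives an upper bound:
$$\mathbf E\{\operatorname{Var}(Y_1|X_1)\,\omega^2\}\le\mathcal T\le(4M^2+2\sigma^2)\,\mathbf E\omega^2.\tag{4.8}$$

Let $\hat S$ be the fraction of trees whose leaf at $X_1$ contains another input, understood as a probability when $m=\infty$. Such a tree gives weight between $1/2$ and $1$ to the other inputs, so $\hat S/2\le\omega\le\hat S$. The mean $S'=\mathbf E_\Theta\hat S$ is the quantity $S$, computed at $X_1$ from the other $N-1$ inputs. Moreover,
$$S'^2\le\mathbf E_\Theta\hat S^2\le S'^2+S'/m.$$

Suppose $\mu$ has a density and $\tau\to0$. For every $t$,
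$$\mathbf E\hat S^2\le\mathbf ES'\le\tau t+\mathbf P\{g_K(X)>t\}.$$
Lemma 4(c) and (4.8) give $\mathcal T\to0$.

Under $\rho^*$, Lemma 3 applied to $N-1$ inputs gives $\mathbf ES'\ge c\min\{1,\tau\}$. Hence $\mathcal T\ge c\min\{1,\tau^2\}$. This proves both the converse and the lower bound.

Finally, for $\rho\in\mathcal P_r$, Lemma 3 gives $\mathbf E\hat S^2\le C(\tau^2+\tau/L+\tau/m)$. This is at most $C\tau^2$ when $\tau\min\{m,L\}\ge1$. $\square$

### 4.7 Proof of Theorem 5

Let $A(x)$ be the leaf at $x$ of a uniform tree, with side lengths $e_j(x)$. A uniform variable $\xi$ on $[0,1]$ satisfies $\mathbf E\{\xi^{1+s}+(1-\xi)^{1+s}\}=2/(2+s)$. Summing over the leaves, one level at a time, gives for $s,u\ge0$
$$\int\mathbf E_\Theta\{\lambda(A(x))^se_j(x)^u\}\,dx=\Big(\frac{d-1}d\cdot\frac2{2+s}+\frac1d\cdot\frac2{2+s+u}\Big)^k.\tag{4.9}$$

We also need a pointwise lower bound on the mean volume. Let $y$ and $z$ be the distances from $x_j$ to the two ends of the current $j$th side. After a cut of that side, the new value of $\sqrt{yz}$ has mean
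$$\frac1{y+z}\Big(\int_0^z\sqrt{yt}\,dt+\int_0^y\sqrt{tz}\,dt\Big)=\frac23\sqrt{yz}.$$
Thus each cut multiplies the expected product of these $d$ square roots by $2/3$. Since $y+z\ge2\sqrt{yz}$,
$$\mathbf E_\Theta\lambda(A(x))\ge(2/3)^k\psi(x),\qquad\psi(x)=\prod_j2\sqrt{x_j(1-x_j)}.$$
Note that $\int\psi^{-1}dx<\infty$.

Fix $x$ with $\psi(x)>0$. Let $n$ count the inputs in $A(x)$, and put $S=\mathbf E_\Theta n=\sum_iH^u(x,X_i)$. Its mean $\bar S$ is at least $aN(2/3)^k\psi(x)$. For $\theta\in[1/2,1)$, define $F=\mathbf E_\Theta(N\mu(A(x)))^\theta$.

A binomial variable with mean $y$ has mean absolute deviation at most $\min\{2y,\sqrt y\}\le2y^\theta$. It is positive with probability at most $y^\theta$. Averaging over the tree gives
$$\mathbf P\{S<\bar S/2\}\le4F/\bar S,\qquad\mathbf E\,\mathbf P_\Theta\{n>0\}\le F.$$
The KeRF is a mixture of leaf averages with mixing density $n/S$. Jensen's inequality therefore gives $\sum_iW_i^2\le\mathbf P_\Theta\{n>0\}/S$. Splitting according to whether $S\ge\bar S/2$, we obtain
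$$\mathbf EV_\infty\le\frac{6F}{\bar S},\qquad\mathbf EB_\infty(f_\rho)\le\frac{8MF+2Nbc_0\,\mathbf E_\Theta\{\lambda(A(x))\sum_je_j(x)^r\}}{\bar S}.$$

As in (4.1), the mean squared error at $x$ is at most $C\min\{1,\delta(x)/\psi(x)\}\le C\sqrt{\delta(x)/\psi(x)}$, where
$$\delta(x)=(3/2)^k\,\mathbf E_\Theta\Big\{N^{\theta-1}\lambda(A(x))^\theta+\lambda(A(x))\sum_je_j(x)^r\Big\}.$$
The Cauchy–Schwarz inequality and (4.9) give
$$\mathcal E(\tilde f^u)^2\le C\int\delta\,dx=C\Big\{N^{\theta-1}\Big(\frac3{2+\theta}\Big)^k+d\Big(1-\frac r{d(3+r)}\Big)^k\Big\}.$$
The second term is polynomially small in $N$. The first is at most $N$ raised to the power $\theta-1+\gamma\ln(3/(2+\theta))$. This exponent vanishes at $\theta=1$ and has derivative $1-\gamma/3>0$ there. It is therefore negative for $\theta$ slightly below $1$.

At the query $X_1$, the other samples have total weight $\omega=S'/(1+S')$, where $S'=\sum_{i\ge2}H^u(X_1,X_i)$. The upper bound in (4.8) applies to these weights too, and $\omega^2\le S'$. By (4.9) with $s=1$ and $u=0$,
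$$\mathcal T(\tilde f^u)\le C\,\mathbf ES'\le CN(2/3)^k\le CN^{1-\gamma\ln(3/2)}.$$
This exponent is negative by assumption. $\square$

## 5 Conclusion

Viewing the void-free forest as a qualified local average gives a complete description of its consistency. The infinite forest tolerates $O(N)$ leaves per tree for arbitrary designs, and $o(N(\log N)^{(d-1)/2})$ leaves for designs with a density. Neither limit can be improved. Between the two limits it overfits benignly under every design density.

Three questions remain. First, benign overfitting here means a vanishing training error, and we do not claim exact interpolation of all samples. Second, we have not determined the best exponent in Theorem 5, or the depth threshold of the void-free forest with uniform cuts. Third, our trees are independent of the outputs, and splits that use the outputs would need a replacement for the decomposition (4.1).
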